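# Caching Beyond the Hit Rate: Optimal Dynamic Regret Without Dependence on the Library Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A video cache that stores prefixes earns a concave utility, because viewers leave before the end. Gradient-based caching has dynamic regret of order $\sqrt{TV}$ over $T$ requests against schedules with replacement volume $V$. Faster rates are known for curved utilities, but they grow polynomially with the dimension, which here is the library size. We remove this dependence. First, for every continuous audience retention curve with a positive completion rate, we determine the minimax dynamic regret on a large library up to a constant factor. One deterministic policy attains it without knowing the curve or $V$. For steadily decreasing retention the rate is $T^{1/3}V^{2/3}$, with no logarithm and no dependence on the library. Second, the method applies to all exp-concave utilities on any convex set, where it gives the same dimension-free rate up to a lower-order term. Third, for Euclidean path length $2\le P\le T$ in dimension $N$, we show that the minimax dynamic regret of exp-concave online optimization is $\Theta(\min\{N^{1/3}T^{1/3}P^{2/3},\sqrt{TP}\})$. The policy always plays feasible points and solves only convex programs of polynomial size.**

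***Index Terms*—Audience retention, dynamic regret, exp-concavity, online caching.**

## I. Introduction

We first explain the question, then review the closest results, and then describe what we prove and how.

### A. Background and Motivation

Zhou *et al.* [1] proposed to judge an edge cache against the best schedule in hindsight with $O(T^\delta)$ replacements. Their gradient policy NOC comes with the regret bound $O(T^{(1+\delta)/2})$. Their framework admits any concave performance function, including the bandwidth saved by partial video caching [2], but they treat the linear hit rate as representative. How close can an online cache really come to the best dynamic policy under these other functions?

The hit rate turns out to be the hardest case. If a fraction $R(x)$ of the viewers reach position $x$ of a video, a cached prefix of length $y$ saves $\int_0^yR$. Curvature of this kind usually speeds up learning. The difficulty is that a request supplies curvature in only one of $N$ coordinates, and $N$ is very large: the trace in [1] has 417,077 videos. A useful bound cannot pay for each video.

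### B. Most Related Work

*Gradient methods* [1], [3]–[5] have no explicit dimension factor, but they give square-root rates. Theorem 6 shows that no non-increasing stepsize schedule improves on this, even for curved utilities.

*Fast-rate methods* reach the exponent $1/3$. A one-request utility is not strongly concave, so the relevant class is that of exp-concave utilities. Baby and Wang [6], [7] obtained the first optimal exponents for this class, with a factor $N^{3.5}$. Zhang, Zhao and Sugiyama [8] reduced the factor to $N$. Wang *et al.* [9] recently obtained optimal orders, up to logarithms, by a reduction to switching regret. For exp-concave functions, switching regret itself grows with $N$.

**TABLE I. Leading terms of dynamic regret for exp-concave utilities**

| Solution | Bound |
|---|---|
| Gradient methods [4], [5] | $\sqrt{TP}$ |
| Baby and Wang [6], [7] (box domains, or infeasible predictions) | $N^{3.5}T^{1/3}V^{2/3}\,\mathrm{polylog}\,T$ |
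| Zhang, Zhao and Sugiyama [8] | $NT^{1/3}P^{2/3}\log T$ |
| This paper | $T^{1/3}V^{2/3}$, hence $N^{1/3}T^{1/3}P^{2/3}$ |

Here $V$ and $P$ are the $\ell_1$ and $\ell_2$ path lengths, both taken to be at least a constant.

### C. Methodology and Contributions

Each coordinate gets its own clock, driven by its own gradients. We expand a schedule over dyadic intervals of these clocks and learn the coefficients by a Newton-type method. The variance of each coefficient grows with its size, so unused coefficients cost almost nothing and large ones adapt quickly.

Changing variances break the usual log-determinant analysis. We therefore put the log-determinant into the objective, and prove that the objective remains convex. This gives three results.

▷ We determine the minimax dynamic regret of prefix caching for every retention curve in the model below, and attain it with one policy (Theorems 3 and 4).

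▷ We prove a dimension-free second-order dynamic regret bound on arbitrary convex sets (Theorem 2). To our knowledge, it gives the first $T^{1/3}V^{2/3}$ bound for exp-concave utilities with no dimension factor.

▷ We determine the minimax rate for Euclidean path length jointly in $N$, $T$ and $P$, with no logarithmic gap (Theorem 5).

Section II formulates the problem. Section III gives the policy and the theorems, and Section IV works out typical cases. Sections V and VI give related work and conclude. All proofs are in the Appendix.

## II. Problem Formulation

### A. Non-Stationary Online Learning Framework

Let $\mathcal K\subset\mathbb R^N$ be compact and convex, with $0\in\mathcal K$. In round $t=1,\dots,T$ the learner chooses $y_t\in\mathcal K$. It earns $f_t(y_t)$, where $f_t$ is concave and differentiable, and observes $g_t=\nabla f_t(y_t)$. After rescaling the utilities and the space, we may assume

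$$\|g_t\|_2\le1,\qquad |\langle g_t,u-y\rangle|\le1\quad\text{for all }u,y\in\mathcal K. \tag{1}$$

We treat two settings together, each with a parameter $s$.

* **Sparse setting.** The set $\mathcal K\subset\mathbb R_+^N$ is down-closed, meaning that $0\le y'\le y\in\mathcal K$ implies $y'\in\mathcal K$. Each $g_t$ has at most $s$ nonzero entries.
* **General setting.** Nothing further is assumed, and $s=\min\{N,T\}$.

The letter $c$ and the symbols $O,\Omega,\Theta$ hide absolute constants unless stated otherwise.

### B. System Model

A cache of capacity $C$ stores a prefix of each of $N$ unit-size videos. As in [1], [3], its state lies in

$$\mathcal K_C=\{y\in[0,1]^N:\|y\|_1\le C\}.$$

A *retention curve* is a continuous non-increasing function $R:[0,1]\to(0,1]$. Request $t$ is for a video $i_t$ and has a retention curve $R_t$. Its utility is

$$f_t(y)=\int_0^{y_{i_t}}R_t(x)\,dx .$$

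This is the sparse setting with $s=1$, and (1) holds. The hit rate is the case $R_t\equiv1$.

### C. Best Dynamic Policy in Hindsight

The *replacement volume* of a schedule $u_1,\dots,u_T\in\mathcal K$ is

$$V(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|_1,\qquad u_0=0 .$$

Filling the cache costs at most $C$, and swapping two whole videos costs $2$. The Euclidean path length $P(u)$ is defined in the same way with $\|\cdot\|_2$. Both include the initial move from the origin.

### D. Dynamic Regret of a Caching Policy

For a budget $V$, define

$$\mathrm{Regret}_T(V)=\max_{V(u)\le V}\sum_{t=1}^T\big(f_t(u_t)-f_t(y_t)\big).$$

The answer will depend on the flattest part of the retention curve. For $0<v\le1$, put

$$\omega_R(\Delta)=\min_{0\le x\le1-\Delta}\big(R(x)-R(x+\Delta)\big),$$

$$\Delta_R(v)=\max\{\Delta\in(0,1]:\Delta\,\omega_R(\Delta)^2\le v\}.$$

The function $\omega_R$ is continuous, non-decreasing, superadditive and at most $1$. Hence $\omega_R(\Delta)\le1/\lfloor1/\Delta\rfloor\le2\Delta$ and $\Delta_R(v)\ge v$.

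## III. Optimal Solution

### A. Curvature-Adaptive Cache (CAC)

CAC combines copies of a base learner. The base learner has a parameter $\lambda\in\{1,2,4,\dots\}$. It receives vectors $b_t$ that satisfy the assumptions made on $g_t$.

*1) Clocks and Atoms:* Let $d$ be the power of two in $[2s,4s)$, and define $m$ by $2^m=d\lambda^2$. The clock of coordinate $i$ starts at $n_i(1)=0$ and advances by

$$n_i(t+1)=n_i(t)+\lfloor d\,b_{t,i}^2\rfloor+e_{t,i}.$$

Here $e_{t,i}=\mathbf 1[b_{t,i}\ne0]$ in the sparse setting, and $e_{t,i}=1$ in the general setting.

Put $a_k=(1+2^k/d)^{-1/2}$. Each coordinate has the following functions of its clock, called *atoms*, for $l=0,1,\dots$:

* *Cell atoms* of level $k\in\{0,\dots,m-1\}$ are $\phi_j(n)=a_k\mathbf 1[l2^k\le n<(l+1)2^k]$. They have weight $p_j=4^{k-m}$.
* *Step atoms*, of level $m$, are $\phi_j(n)=a_m\mathbf 1[n\ge l2^m]$. They have weight $p_j=1$.

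We keep only the atoms that start at or before $(d+1)T+2^m$. A coefficient vector $\theta$ defines the decision $\Phi_t\theta$, where

$$(\Phi_t\theta)_i=\sum_{j\text{ an atom of }i}\theta_j\,\phi_j(n_i(t)).$$

The linear map $\Phi_t$ is known before round $t$. After that round, set $h_t=\Phi_t^\top b_t$ and $A_t=\sum_{\tau\le t}h_\tau h_\tau^\top$.

*2) Volumetric Learner:* Define the variance functions $q_j$ by

$$\rho_j(x)=\sqrt{p_j^2+x^2},\qquad q_j(x)=\rho_j(x)+\rho_j(x)^2 .$$

Let $\psi_j''=1/q_j$ with $\psi_j(0)=\psi_j'(0)=0$. With $Q(\theta)=\mathrm{diag}(q_j(\theta_j))$, put

$$\Psi(\theta)=\sum_j\psi_j(\theta_j),\qquad \Lambda_t(\theta)=\ln\det\big(I+Q(\theta)A_t\big),\qquad\Lambda_0=0.$$

We write $D_F(\theta,\theta')=F(\theta)-F(\theta')-\langle\nabla F(\theta'),\theta-\theta'\rangle$ for the Bregman divergence.

**Algorithm 1: Volumetric learner.**

**Input:** $\mathcal K,T,s,\lambda$. **Initial:** $F_1=50\Psi$. **For** $t=1,\dots,T$:

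1. Compute $\theta_t=\arg\min\{F_t(\theta):\Phi_t\theta\in\mathcal K\}$ and output $x_t=\Phi_t\theta_t$.
2. Receive $b_t$, form $h_t$, and advance the clocks.
3. Set
$$F_{t+1}(\theta)=D_{F_t}(\theta,\theta_t)-\langle h_t,\theta-\theta_t\rangle+\langle h_t,\theta-\theta_t\rangle^2+\tfrac14\big(\Lambda_t(\theta)-\Lambda_{t-1}(\theta)\big).$$

*3) Removing the Parameters:* We use the tilted averaging of MetaGrad [10]. The initial weights are chosen so that averaging costs only a constant factor.

**Algorithm 2: Curvature-Adaptive Cache.**

**Initial:** Let $L=\lceil\log_2\sqrt T\rceil$. For each $e=(l,k)\in\{0,\dots,L\}^2$, put
$$\eta_e=2^{l-L-1},\qquad\lambda_e=2^{L-k},\qquad w_e=2^{-l-k-2}.$$
Start a copy of Algorithm 1 on the set $\eta_e\mathcal K$ with parameter $\lambda_e$.

**For** $t=1,\dots,T$:

1. Collect the outputs $x_t^e$ and play $y_t=\sum_ew_ex_t^e\big/\sum_ew_e\eta_e$.
2. Observe $g_t$ and put $\epsilon_t^e=\langle g_t,x_t^e-\eta_ey_t\rangle$.
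3. Give $b_t^e=\frac14(1-2\epsilon_t^e)g_t$ to copy $e$, and multiply $w_e$ by $1+\epsilon_t^e$.

The point $y_t$ is a convex combination of the points $x_t^e/\eta_e\in\mathcal K$, so it is feasible. We will show that each $F_t$ is strictly convex. A round therefore consists of $(L+1)^2$ smooth convex programs of size polynomial in $N$ and $T$. As is customary, we assume that they are solved exactly.

### B. Analysis of Dynamic Regret

*1) General Bounds:* The first two theorems hold for every sequence of vectors, including adaptively chosen ones.

**Theorem 1 (Base learner).** Algorithm 1 is well defined. For every schedule $u$ in $\mathcal K$, the numbers $r_t=\langle b_t,u_t-x_t\rangle$ satisfy

$$\sum_{t=1}^T(r_t-r_t^2)\le\frac{3T}{\lambda^2}+c\,V(u)\big(\lambda+\log^2(2s)\big).$$

The proof is in Appendix A.

**Theorem 2 (General bound).** Let $u$ be any schedule in $\mathcal K$. Put $W=1+V(u)$ and $z_t=\langle g_t,u_t-y_t\rangle$. Simultaneously for all $\beta\in(0,1]$, CAC satisfies

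$$\sum_{t=1}^T(z_t-\beta z_t^2)\le c\Big(\frac{TW^2}{\beta}\Big)^{1/3}+c\,W\log^2(2s).$$

The last term can be dropped if $s=1$, or if $W\le T/\log^6(2s)$.

The proof is in Appendix B. In the general setting $s\le T$, so the bound is uniform in $N$.

*2) Dynamic Regret for Caching:* The right choice of $\beta$ gives a tight bound for every retention curve.

**Theorem 3 (Dynamic regret of CAC).** Let $R$ be a retention curve, and suppose $\omega_{R_t}\ge\omega_R$ for all $t$. For all $N$ and $C$, all request sequences and all $1\le V\le T$, CAC has

$$\mathrm{Regret}_T(V)\le c\sqrt{TV\,\Delta_R(V/T)}.$$

**Theorem 4 (Matching lower bound).** Let $R$ be a retention curve. Suppose $C\ge2$, $2C\le V\le T$ and $N\ge2C/\Delta_R(V/T)+2$. For every online policy, even a randomized one that knows $R$ and $V$, there is a request sequence with all $R_t=R$ on which

$$\mathbb E\,\mathrm{Regret}_T(V)=\Omega\Big(R(1)^2\sqrt{TV\,\Delta_R(V/T)}\Big).$$

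The proofs are in Appendices C and D. The two bounds differ by a factor that depends only on the completion rate $R(1)$.

*3) Dynamic Regret for Exp-Concave Utilities:* A utility $f$ is *$\alpha$-exp-concave* if $e^{\alpha f}$ is concave. Equivalently, $-f$ is an $\alpha$-exp-concave loss.

**Theorem 5 (Exp-concave utilities).**

(a) Suppose (1) holds and all $f_t$ are $\alpha$-exp-concave, with $0<\alpha\le1$. For all $V\ge1$, CAC has
$$\mathrm{Regret}_T(V)\le c\,(TV^2/\alpha)^{1/3}+c\,V\log^2(2s).$$

(b) Let $\mathcal K$ be the centered Euclidean ball of diameter $1$ in $\mathbb R^N$. Consider $1$-exp-concave utilities with gradients of norm at most $1$. For all $N\ge1$ and $2\le P\le T$, the minimax regret against schedules with $P(u)\le P$ is
$$\Theta\Big(\min\big\{N^{1/3}T^{1/3}P^{2/3},\ \sqrt{TP}\big\}\Big).$$

The proof is in Appendix E. For a Euclidean budget, curvature thus improves the order of the regret exactly when $N\ll\sqrt{T/P}$. For a replacement budget, it helps in every dimension.

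### C. Comparison With Previous Methods

The fractional iterates of OGA [3] and NOC [1] follow $y_{t+1}=\Pi_{\mathcal K_C}(y_t+\eta_tg_t)$, where $\Pi$ is the Euclidean projection. The next theorem shows that a sharper analysis cannot improve their rate.

**Theorem 6 (Dynamic regret of gradient policies).** Let $N=2$, $C=1$, $R_t(x)=1-x/2$ and $40\le V\le T$. For every fixed non-increasing sequence $\eta_t\in(0,1]$, some request sequence forces the gradient policy to have $\mathrm{Regret}_T(V)=\Omega(\sqrt{TV})$.

The proof is in Appendix F. On the same problem, CAC has regret $O(T^{1/3}V^{2/3})$.

## IV. Performance in Typical Environments

This section works out consequences of the theorems. We report no experiments.

*1) Impact of Retention:* Table II evaluates Theorems 3 and 4. Its constants depend on the curve. The last column is the regime of [1].

**TABLE II. Minimax dynamic regret**

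| Retention curve | $\Delta_R(v)$ | Regret | Exponent of $T$ for $V=T^\delta$ |
|---|---|---|---|
| Hit rate, or any curve with a plateau | $\Theta(1)$ | $\sqrt{TV}$ | $\frac{1+\delta}2$ |
| $1-x^k/2$, $k\ge1$ | $\Theta(v^{1/(2k+1)})$ | $T^{\frac k{2k+1}}V^{\frac{k+1}{2k+1}}$ | $\frac{k+(k+1)\delta}{2k+1}$ |
| Slope bounded away from zero, e.g. $e^{-x}$ | $\Theta(v^{1/3})$ | $T^{1/3}V^{2/3}$ | $\frac{1+2\delta}3$ |

*2) One-Bit Feedback:* A real cache may observe only whether the viewer reached the end of the cached prefix. This bit has conditional mean $R_t(y_{t,i_t})$. If CAC uses it as the nonzero entry of $g_t$, Theorem 3 holds in expectation for every fixed sequence of requests and curves (Appendix C).

*3) Unknown Horizon:* For a single cache, restart CAC on phases of lengths $1,2,4,\dots$. The restriction of a schedule $u$ to a phase has replacement volume at most $V(u)$. The bounds of Theorem 2 then sum geometrically, so Theorem 3 holds for all $T$ at once.

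## V. Related Work

### A. Online Caching

Paschos *et al.* [3] introduced online convex optimization to caching. Bhattacharjee *et al.* [11] studied the limits of static regret for the hit rate. Maggi *et al.* [2] optimized partial caching for given popularities and retention curves.

### B. Fast Rates in Changing Environments

The exponent $1/3$ comes from nonparametric estimation under a total variation constraint. Online rates of this kind were derived by chaining in [12], [13]. Baby and Wang [14] used Haar wavelets for online forecasting and noted that linear forecasters are suboptimal. Theorem 6 is a caching counterpart of that fact.

For an almost static comparator in low dimension, the $O(N\log T)$ bound of Online Newton Step [15] is smaller than ours. This is why Theorem 5(b) assumes $P\ge2$.

### C. Sources of the Techniques

Expanding a dynamic comparator over a dictionary follows [16], [17]. The quadratic surrogate and the determinant identity come from [15], and the averaging scheme comes from [10]. Near zero, $\psi_j$ behaves like the hyperbolic entropy of [18].

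Jézéquel, Ostrovskii and Gaillard [19] added a log-determinant to an online objective for portfolio selection, following Vaidya's volumetric barrier. The lower bounds use the standard random-sign method.

The new ingredients are the coordinate clocks and their combination with the variances $q_j$ in Lemmas 1–3.

## VI. Conclusion

The distance between an online prefix cache and the best dynamic policy is determined by the flattest part of the retention curve. It stays bounded as the library grows. The same method gives the optimal dependence on dimension for exp-concave dynamic regret.

Two questions remain open. CAC is far more expensive than a gradient step, and we do not know whether its guarantee is attainable in polylogarithmic time per request. We have also not removed the term $W\log^2(2s)$ for dense gradients, which matters only when $V$ is nearly linear in $T$.

## Appendix: Proofs

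### A. Proof of Theorem 1

The clock of coordinate $i$ advances by at least $d\,b_{t,i}^2$ after round $t$. Let $J$ be a set of $2^k$ consecutive integers. The rounds with $n_i(t)\in J$ are consecutive, and all but the last of them advance the clock by less than $2^k$ in total. Hence

$$\sum_{t:\,n_i(t)\in J}b_{t,i}^2\le2^k/d+1=a_k^{-2}. \tag{2}$$

In particular,

$$\text{for every atom }j\text{ and every }t,\quad p_j=1\ \text{ or }\ (A_t)_{jj}\le1. \tag{3}$$

Let $v_j=(h_{\tau,j})_{\tau\le t}\in\mathbb R^t$, so that $\|v_j\|^2=(A_t)_{jj}$. Sylvester's determinant identity gives

$$\Lambda_t(\theta)=\ln\det\Big(I+\sum_jq_j(\theta_j)v_jv_j^\top\Big). \tag{4}$$

We write $\|x\|_A^2=x^\top Ax$ and abbreviate $q_j=q_j(\theta_j)$.

**Lemma 1 (Convexity).** $\nabla^2\Lambda_t\succeq-5\nabla^2\Psi$.

*Proof:* Let $B$ be the matrix in (4), and let $M_{jk}=v_j^\top B^{-1}v_k$. Then

$$\sum_kq_kM_{jk}^2=v_j^\top B^{-1}(B-I)B^{-1}v_j\le M_{jj}. \tag{5}$$

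Keeping only the term $k=j$ gives $q_jM_{jj}\le1$. Also $M_{jj}\le1$ by (3), since either $q_j\ge2$ or $M_{jj}\le\|v_j\|^2\le1$.

Because $|\rho_j'|\le1$, we have $(q_j')^2\le(1+2\rho_j)^2=1+4q_j$. Therefore $(q_j')^2M_{jj}\le5$.

For any vector $x$, put $w_j=q_j'x_j$. Differentiating (4) twice gives

$$x^\top\nabla^2\Lambda_t\,x=\sum_jq_j''M_{jj}x_j^2-\sum_{j,k}M_{jk}^2w_jw_k .$$

The first sum is nonnegative because $q_j$ is convex. For the second, use $2w_jw_k\le w_j^2q_k/q_j+w_k^2q_j/q_k$ and (5):

$$\sum_{j,k}M_{jk}^2w_jw_k\le\sum_j\frac{w_j^2M_{jj}}{q_j}\le5\sum_j\frac{x_j^2}{q_j}=5\,x^\top\nabla^2\Psi\,x .\qquad\blacksquare$$

**Lemma 2 (One round).** For all $\theta,\theta'$, with $\xi=\theta-\theta'$,

$$\langle h_t,\xi\rangle\le48D_\Psi(\theta,\theta')+\|\xi\|_{A_t}^2+\tfrac14\big(\Lambda_t(\theta)-\Lambda_{t-1}(\theta)\big).$$

*Proof:* Write $h=h_t$, $A=A_t$, $D=D_\Psi(\theta,\theta')$ and $H=Q(\theta)^{-1}+A$. The matrix determinant lemma gives

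$$\Lambda_t(\theta)-\Lambda_{t-1}(\theta)=-\ln(1-h^\top H^{-1}h)\ge h^\top H^{-1}h\ge0. \tag{6}$$

Since $hh^\top\preceq A$, we have $\langle h,x\rangle\le\|x\|_A$ for every $x$. This proves the claim if $\|\xi\|_A\ge1$. It also proves the claim if $48D\ge1/4$, because $\|\xi\|_A\le1/4+\|\xi\|_A^2$. So assume $\|\xi\|_A<1$ and $D<1/192$.

Let $D_j=D_{\psi_j}(\theta_j,\theta_j')$. By Taylor's theorem, $D_j\ge\xi_j^2/(2\max q_j)$, where the maximum is over the segment from $\theta_j'$ to $\theta_j$. On that segment $\rho_j\le\rho_j(\theta_j)+|\xi_j|$. We distinguish two kinds of atoms.

* Call $j$ *stable* if $|\xi_j|\le\rho_j(\theta_j)$. Then $\max q_j\le4q_j(\theta_j)$, so $\xi_j^2/q_j(\theta_j)\le8D_j$.
* Otherwise $\max q_j\le2|\xi_j|+4\xi_j^2$, so $D_j\ge|\xi_j|/(4+8|\xi_j|)$. As $D_j<1/12$, this forces $|\xi_j|<1$, and hence $|\xi_j|\le12D_j$. Moreover $p_j\le\rho_j(\theta_j)<1$, so $A_{jj}\le1$ by (3).

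Split $\xi=\xi^{\rm s}+\xi^{\rm u}$ into its stable and unstable coordinates. The triangle inequality gives $\|\xi^{\rm u}\|_A\le12D<1$. Consequently

$$\langle h,\xi^{\rm u}\rangle\le12D,\qquad\|\xi^{\rm s}\|_A^2\le(\|\xi\|_A+12D)^2\le\|\xi\|_A^2+36D.$$

In these bounds $D$ may be replaced by $D^{\rm u}$, the sum of $D_j$ over the unstable atoms. Young's inequality then gives

$$\langle h,\xi^{\rm s}\rangle\le\tfrac14h^\top H^{-1}h+\|\xi^{\rm s}\|_H^2\le\tfrac14h^\top H^{-1}h+8(D-D^{\rm u})+\|\xi\|_A^2+36D^{\rm u}.$$

Add $\langle h,\xi^{\rm u}\rangle\le12D^{\rm u}$ and apply (6). ∎

Call a schedule *clocked* if $u_{t+1,i}=u_{t,i}$ whenever $n_i(t+1)=n_i(t)$.

**Lemma 3 (Cost of a schedule).** For every clocked schedule $u$ there is a $\theta$ with $\Phi_t\theta=u_t$ for all $t$, and

$$50\Psi(\theta)+\tfrac14\Lambda_T(\theta)\le3T/\lambda^2+c\,V(u)\big(\lambda+\log^2(2s)\big).$$

*Proof:* *Representation.* Since $u$ is clocked, $u_{t,i}$ is the value at $n=n_i(t)$ of

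$$\sum_{\tau=1}^T(u_{\tau,i}-u_{\tau-1,i})\,\mathbf 1[n\ge n_i(\tau)].$$

A half-line $[n_0,\infty)$ of integers is the disjoint union of a half-line starting at a multiple of $2^m$ and at most one dyadic cell of each length $2^k$, $k<m$. Expanding each indicator in this way gives $\theta$. Its coefficients of level $k$ have total absolute value at most $V(u)/a_k$.

*The regularizer.* We have $q_j(x)\ge p_j$ and $q_j(x)\ge|x|(1+|x|)$. So for an atom of level $k$,

$$|\psi_j'|\le\int_0^\infty\frac{dx}{q_j(x)}\le1+\ln(1+1/p_j)\le2(1+m-k).$$

Also $1/a_k\le1+\lambda2^{-(m-k)/2}$. Thus $\Psi(\theta)$ and $\|\theta\|_1$ are both at most

$$2V(u)\sum_{k=0}^m(1+m-k)\big(1+\lambda2^{-(m-k)/2}\big)\le c\,V(u)\big(\lambda+\log^2(2s)\big). \tag{7}$$

Here we used $m=\log_2d+2\log_2\lambda$.

*The determinant.* Build the matrix in (4), for $t=T$, by adding one rank-one term at a time. Add the step atoms of each coordinate in decreasing order of $l$. If $B\succeq I$ is the current matrix, atom $j$ increases the log-determinant by $\ln(1+q_j\kappa_j)$, where $\kappa_j=v_j^\top B^{-1}v_j\le\|v_j\|^2$.

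For a cell atom, $\kappa_j\le1$ by (2). The cells of one level and one coordinate are disjoint. Hence the sum of $p_j\kappa_j$ over level $k$ is at most $4^{k-m}a_k^2T\le2^{k-m}T/\lambda^2$. All cell atoms together contribute at most $T/\lambda^2$.

For the step atoms of coordinate $i$, let $L_i=\lfloor n_i(T)/2^m\rfloor$ and $\sigma_i=\sum_tb_{t,i}^2$. Note that $\sum_i\sigma_i\le T$.

* If $l>L_i$, then $v_j=0$.
* If $l=L_i$, then $\kappa_j\le\min\{1,\sigma_i/\lambda^2\}$, by (2) and $a_m\le1/\lambda$.
* If $l<L_i$, write $v_j=v'+v''$, where $v'$ is the vector of step $l+1$. The two parts have disjoint supports, and $\|v''\|\le1$ by (2). Step $l+1$ has already been added, so $B\succeq I+2v'v'^\top$. Hence $\kappa_j\le\|v''\|^2+1/2\le3/2$.

We claim that $\sum_iL_i\le2T/\lambda^2$. In the sparse setting, or when $s=N$, this follows from $\sum_in_i(T)\le(d+s)T$. In the remaining case $s=T$, we have $n_i(T)\le d\sigma_i+T$ and $T\le2^m/2$. Then $L_i\ge1$ implies $d\sigma_i\ge T$, and so $L_i\le2\sigma_i/\lambda^2$. This proves the claim.

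Altogether, every $\kappa_j$ is at most $2$, and $\sum_jp_j\kappa_j\le5T/\lambda^2$. Since $q_j\le2p_j+3|\theta_j|+\theta_j^2$,

$$1+q_j\kappa_j\le(1+2p_j\kappa_j)(1+6|\theta_j|+2\theta_j^2)\le e^{2p_j\kappa_j+6|\theta_j|}.$$

Therefore $\Lambda_T(\theta)\le10T/\lambda^2+6\|\theta\|_1$. Combine this with (7). ∎

*Proof of Theorem 1:* By induction, $F_t$ differs from $50\Psi+\frac14\Lambda_{t-1}+\|\cdot\|_{A_{t-1}}^2$ by an affine function. By Lemma 1 it is strictly convex, and

$$D_{F_t}(\theta,\theta_t)\ge\big(50-\tfrac54\big)D_\Psi(\theta,\theta_t)+\|\theta-\theta_t\|_{A_{t-1}}^2 .$$

Substitute this into the definition of $F_{t+1}$ and apply Lemma 2. We obtain

$$F_{t+1}(\theta)\ge\tfrac34D_\Psi(\theta,\theta_t)\ge0\quad\text{for all }\theta .$$

Thus $F_{t+1}$, like $F_1$, is nonnegative and coercive. Each constraint set is closed and convex and contains $0$, so all the minimizers exist.

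Let $u$ be clocked, and take $\theta$ from Lemma 3. This $\theta$ is feasible in every round. First-order optimality of $\theta_t$ gives $D_{F_t}(\theta,\theta_t)\le F_t(\theta)-F_t(\theta_t)\le F_t(\theta)$. Since $\langle h_t,\theta-\theta_t\rangle=r_t$, summing over the rounds yields

$$0\le F_{T+1}(\theta)\le50\Psi(\theta)+\tfrac14\Lambda_T(\theta)-\sum_t(r_t-r_t^2).$$

Lemma 3 now proves the theorem for clocked schedules. In the general setting, every schedule is clocked.

In the sparse setting, define $\bar u_{t,i}=\min\{u_{\tau,i}:n_i(\tau)=n_i(t)\}$. This schedule is clocked, and it is feasible because $\mathcal K$ is down-closed. In each coordinate its successive values form a subsequence of those of $u$, so $V(\bar u)\le V(u)$.

A run of rounds with constant $n_i$ contains at most one round with $b_{t,i}\ne0$. In that round, $u_{t,i}-\bar u_{t,i}$ is at most the variation of coordinate $i$ over the run. Hence $\sum_t|\langle b_t,u_t-\bar u_t\rangle|\le V(u)$. As $r-r^2$ is $3$-Lipschitz on $[-1,1]$, passing from $\bar u$ to $u$ costs at most $3V(u)$. ∎

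### B. Proof of Theorem 2

If $W>T$, the left side is at most $T\le(TW^2/\beta)^{1/3}$. So assume $W\le T$.

By (1), $|\epsilon_t^e|\le\eta_e\le1/2$. Hence the weights stay positive, and $b_t^e$ satisfies the assumptions of Theorem 1 on $\eta_e\mathcal K$.

The choice of $y_t$ gives $\sum_ew_e\epsilon_t^e=0$, so the total weight never exceeds $1$. Fix $e=(l,k)$ and drop it from the notation. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\sum_t(\epsilon_t-\epsilon_t^2)\le l+k+2 .$$

Put $\zeta_t=\langle g_t,\eta u_t-x_t\rangle$ and $r_t=\langle b_t,\eta u_t-x_t\rangle=\frac14(1-2\epsilon_t)\zeta_t$. Then $\eta z_t=\epsilon_t+\zeta_t$ and $4r_t^2\le\zeta_t^2$. Therefore

$$\eta z_t-\eta^2z_t^2=\epsilon_t-\epsilon_t^2+(1-2\epsilon_t)\zeta_t-\zeta_t^2\le\epsilon_t-\epsilon_t^2+4(r_t-r_t^2).$$

Apply Theorem 1 to the schedule $\eta u$. The term $k+2$ is absorbed by $T/\lambda^2\ge4^{k-1}$, and we get

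$$\eta\sum_t(z_t-\eta z_t^2)\le l+c\Big(\frac T{\lambda^2}+\eta W\lambda+\eta W\log^2(2s)\Big).$$

The number $(T/(\eta W))^{1/3}$ lies in $[1,2^{L+1}]$, so some $k$ makes $\lambda$ equal to it within a factor $2$. The first two terms in the bracket are then $O(X)$, where $X=(T\eta^2W^2)^{1/3}$. Also $X\ge(4^l/16)^{1/3}$, so $l=O(X)$. Dividing by $\eta$ proves the bound whenever $\beta$ is one of the values $\eta_e$.

Let $\eta_0=2^{-L-1}$. If $\beta\ge\eta_0$, use a value $\eta_e\in[\beta/2,\beta]$. If $\beta<\eta_0$, use $\eta_0$, and note that $\eta_0\sum_tz_t^2\le\eta_0T\le(T/\eta_0)^{1/3}$.

Finally, $W\log^2(2s)=O((TW^2)^{1/3})$ in the two cases named in the theorem. ∎

### C. Proof of Theorem 3

Fix $u$ with $V(u)\le V$, so that $W\le2V$. Put $v=V/T$, $\Delta=\Delta_R(v)$ and $\omega=\omega_R(\Delta)$. Let $\chi_t=|u_{t,i_t}-y_{t,i_t}|$, so that $|z_t|\le\chi_t\le1$. We show that for a suitable $\beta$,

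$$f_t(u_t)-f_t(y_t)\le z_t-\beta\chi_t^2+\sqrt{v\Delta},\qquad (v^2/\beta)^{1/3}\le2\sqrt{v\Delta}. \tag{8}$$

If $\Delta=1$, take $\beta=\sqrt v$. Then (8) follows from concavity.

If $\Delta<1$, continuity gives $\Delta\omega^2=v$, and so $\sqrt{v\Delta}=\omega\Delta$. Take $\beta=\omega/(8\Delta)\le1/4$. The second part of (8) then holds with equality. For the first part, integrate the retention curve between $y_{t,i_t}$ and $u_{t,i_t}$:

$$z_t-\big(f_t(u_t)-f_t(y_t)\big)\ge\int_0^{\chi_t}\omega_R(x)\,dx\ge\frac{\chi_t}2\,\omega_R\Big(\frac{\chi_t}2\Big).$$

If $\chi_t\ge2\Delta$, superadditivity gives $\omega_R(\chi_t/2)\ge\chi_t\omega/(4\Delta)$, so the right side is at least $\beta\chi_t^2$. If $\chi_t<2\Delta$, then $\beta\chi_t^2\le\omega\Delta/2$. This proves (8).

Sum (8) over $t$, use $z_t^2\le\chi_t^2$, and apply Theorem 2 with $s=1$. The regret is $O(T\sqrt{v\Delta})$, as claimed.

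With one-bit feedback, Theorem 2 applies to the observed quantities $\hat z_t$. For a fixed schedule $u$, these have conditional mean $z_t$ and satisfy $\hat z_t^2\le\chi_t^2$. Taking expectations in (8) gives the same bound. ∎

### D. Proof of Theorem 4

We use the following consequence of Hölder's inequality:

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}. \tag{9}$$

Put $r=R(1)$, $v=V/T$, $\Delta=\Delta_R(v)$, $\varepsilon=\sqrt{v/\Delta}\le1$, $k=\lceil8/r\rceil$ and $U(y)=\int_0^yR$.

*A flat piece of the curve.* On some interval of length $\Delta$, the curve $R$ drops by at most $\varepsilon$. Cut the upper half of this interval into $k$ equal parts. On one part, $R$ drops by at most $\varepsilon/k$. Write that part as $[\bar y-\gamma,\bar y+\gamma]$, where $\gamma=\Delta/(4k)$ and $\bar y\ge\Delta/2$. Then

$$U(\bar y\pm\gamma)-U(\bar y)\ge\pm R(\bar y)\gamma-\gamma\varepsilon/k. \tag{10}$$

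*The requests.* Let $M=\lfloor C/(2\bar y)\rfloor$, so that $1\le M\le C/\Delta$. Define a state $y^\circ$ that stores $M$ pairs of videos at level $\bar y$. It stores two further videos at level $(C-2M\bar y)/2<\bar y$, so that it fills the cache.

Draw requests independently from these $2M+2$ videos, with probabilities $\pi_i=\nu/R(y_i^\circ)$, where $\nu$ normalizes. The paired videos have total probability at least $1/2$. For every $y\in\mathcal K_C$, concavity gives

$$\sum_i\pi_i\big(U(y_i)-U(y_i^\circ)\big)\le\nu\sum_i(y_i-y_i^\circ)\le0 .$$

So no online policy earns more than $y^\circ$ in expectation.

*The schedule.* Divide time into epochs of length $\ell=M\lceil\varepsilon^{-2}\rceil$. Then $\ell\le2CT/V\le T$, so complete epochs cover at least $T/2$ rounds. In each complete epoch and each pair, store the more requested video at level $\bar y+\gamma$ and the other at level $\bar y-\gamma$. Elsewhere use $y^\circ$.

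This schedule is feasible. Its replacement volume is at most

$$C+4M\gamma T/\ell\le C+V/k\le V .$$

*The gain.* Fix a pair and a complete epoch. Let $n$ be the expected number of requests to the pair, so that $\varepsilon^{-2}/2\le n\le2\varepsilon^{-2}$. Let $X$ be the difference between its two request counts. Then $\mathbb EX^2=n$ and $\mathbb EX^4\le n+3n^2\le5n^2$. By (9), $\mathbb E|X|\ge\sqrt{n/5}\ge n\varepsilon/4$.

By (10), the expected gain over $y^\circ$ is at least $n\gamma\varepsilon(r/4-1/k)\ge n\gamma\varepsilon r/8$. The values of $n$ sum to at least $T/4$ over all pairs and complete epochs. The expected regret is therefore at least

$$T\gamma\varepsilon r/32=\Omega\big(r^2\sqrt{TV\Delta}\big).$$

Some fixed request sequence attains at least this average. ∎

### E. Proof of Theorem 5

(a) Concavity of $e^{\alpha f_t}$ gives $\alpha(f_t(u_t)-f_t(y_t))\le\ln(1+\alpha z_t)$. For $-1<x\le1$ we have $\ln(1+x)\le x-x^2/4$. Apply Theorem 2 with $\beta=\alpha/4$.

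(b) *Upper bound.* Suppose $P\le T/N^2$, so that the first term is the minimum. Apply (a) with $V=\sqrt NP$. Since $V/T\le N^{-3/2}$, we have $V\log^2(2N)=O((TV^2)^{1/3})$. The regret is therefore $O((NTP^2)^{1/3})$.

Otherwise the second term is the minimum. On a set of diameter $1$ with gradients of norm at most $1$, projected gradient ascent with constant step $\eta$ has dynamic regret $O((1+P)/\eta+\eta T)$ [4, Theorem 2]. Take $\eta=\sqrt{P/T}$.

*Lower bound.* Put

$$M=\min\big\{N,\lfloor\sqrt{T/P}\rfloor\big\},\qquad n=\big\lceil(T^2/(MP^2))^{1/3}\big\rceil .$$

Then $n\ge M$ and $Mn\le2T/P\le T$. Let $i_t$ cycle through $1,\dots,M$, let $\sigma_t$ be independent uniform signs, and set

$$f_t(y)=\tfrac12\sigma_ty_{i_t}-\tfrac12y_{i_t}^2 .$$

In the active coordinate, the first derivative lies in $[-1,1]$ and the second derivative is $-1$. Hence $f_t$ is $1$-exp-concave with gradient norm at most $1$. Every online policy earns at most $0$ in expectation.

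Divide time into epochs of $Mn$ rounds, and let $\gamma=1/(4\sqrt n)$. In each complete epoch, set coordinate $i\le M$ to $\pm\gamma$, following the sign of the sum of its $n$ signs. Use $0$ in the remaining rounds.

These points have norm $\gamma\sqrt M\le1/4$. The path length is at most $2\gamma\sqrt M\,T/(Mn)\le P$. By (9), a sum of $n$ signs has expected absolute value at least $\sqrt n/2$. So the schedule earns at least

$$\frac{\gamma}{4\sqrt n}-\frac{\gamma^2}2=\frac1{32n}$$

per round of a complete epoch, in expectation. The regret is at least $T/(64n)=\Omega((MTP^2)^{1/3})$, which is the claimed minimum up to a constant. ∎

### F. Proof of Theorem 6

Here $U(y)=y-y^2/4$. After a request, the requested coordinate does not decrease, and it grows by at most $\eta_t$. Unless the projection lands on a vertex, it removes at most half of the step. Since $R\ge1/2$, the requested coordinate either grows by at least $\eta_t/4$ or becomes $1$. Put $\eta=\eta_{\lceil T/2\rceil}$.

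First request $1,2,1,2,\dots$ and compare with the fixed state $(1/2,1/2)$. If $T$ is odd, make the last request for a video stored at level at most $1/2$. For odd $t<T$, either $y_{t,1}+y_{t+1,2}\le1-\eta_t/4$ or $y_{t+1,2}=0$. In both cases

$$U(y_{t,1})+U(y_{t+1,2})\le2U(1/2)-\eta_t/8 .$$

The regret on this sequence is $\Omega(\eta T)$.

Next alternate between the videos in blocks of $n=\lceil4T/V\rceil$ requests. The schedule that always stores the requested video has volume at most $V$. The regret against it is nonnegative in every round, and it is at least $1/8$ whenever the requested coordinate is at most $3/4$.

Consider two consecutive complete blocks in the second half of the horizon. Either the requested coordinate is at most $3/4$ throughout the first block, or the second block starts with its requested coordinate below $1/4$. In both cases at least $\min\{n,1/(2\eta)\}$ rounds have regret at least $1/8$. There are $\Omega(V)$ disjoint such pairs of blocks, so the regret is $\Omega(\min\{T,V/\eta\})$.

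The larger of the two bounds is $\Omega(\sqrt{TV})$. ∎
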